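# Stretched-exponential relaxation in the Lévy Rosenzweig–Porter model via a two-energy order parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

**We determine the long-time decay of the mean survival probability $R(t)$ for Lévy and Lévy Rosenzweig–Porter matrices with tail index $0<\mu<2$. The initial basis state is restricted by a Gevrey-smooth filter to a bounded window of extended states, and the matrix size tends to infinity before the rescaled time does. We prove that $\ln R(t)\sim-\kappa(2\sigma t)^{\mu/2}$, where $2\sigma$ is the smallest typical level width in the window. The coefficient is $\kappa=1$ in the fractal phase, and also at the ergodic transition for every non-zero strength of the Gaussian diagonal disorder. It is $\kappa=2^{1-\mu/2}$ in the ergodic phase and for pure Lévy matrices, provided that the window avoids zero energy. In the fractal phase we obtain the whole relaxation curve.**

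**Contents**

1. Introduction
2. Survival probability for the Lévy and Lévy-RP matrices
3. Long-time decay for $\gamma\le1$
4. Scaling in the fractal phase
5. Conclusion

## 1 Introduction

A disordered quantum system can relax very slowly even when its eigenstates are extended. The simplest measure of this is the probability that a particle is still found at its initial site. Numerical work on random regular graphs suggests a stretched-exponential decay [1]. The Gaussian Rosenzweig–Porter (RP) ensemble has a fractal phase [2], but there the decay is exponential [3]. This has motivated the study of RP ensembles with broadly distributed hopping [4].

The Lévy-RP ensemble [5,6] adds a random diagonal to a Lévy matrix [7] with tail index $\mu$ and entries of typical size $N^{-\gamma/\mu}$. Safonova, Feigel'man and Kravtsov [8] computed its mean density of states and showed that it detects the ergodic transition at $\gamma=1$. They named the density correlations and the mean survival probability as the next goals. The global correlations were later treated in [9].

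For the survival probability, the Wigner–Weisskopf approximation [5] gives the exponent $\mu-1$, which describes only short times. The closest earlier work is that of Lunkin and Tikhonov [10]. For $1<\mu<2$ and weak coupling they used the cavity method to derive a self-consistent equation for the level width. From an uncontrolled approximation and numerics they predicted $\ln R\approx-C(\mu)(2\sigma t)^{\mu/2}$. The approximation gives $C(\mu)=1$, but their preprint concludes from the numerics that the true coefficient is different. The rigorous works [11–15] concern static properties of pure Lévy matrices.

We prove the stretched-exponential law, with its exact coefficient, in the fractal phase, at the ergodic transition and in the ergodic phase. The last two cases have no small parameter, and they include the extended states at $\mu\le1$. The coefficient jumps at the ergodic transition because the optimal trap changes. With diagonal disorder the trap is one weakly coupled site. Without it, a level at non-zero energy needs two sites.

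Our order parameter is a two-energy version of the one used by Bordenave and Guionnet [13]. They applied the implicit function theorem near zero energy, for $\mu$ outside a countable set, in the spirit of Klein [16]. We prove stability at all the extended energies considered here by combining hyperbolic contraction (cf. [17]) with an explicit invariant measure. We then continue a time-truncated equation to complex energies, which gives the sharp rate.

Section 2 states the results and analyses the order parameter. Section 3 proves matching upper and lower bounds for $\gamma\le1$. Section 4 treats the fractal phase, and Section 5 concludes.

## 2 Survival probability for the Lévy and Lévy-RP matrices

### 2.1 Definitions

Let $H=H^{(1)}+H^{(2)}$ be a sum of two independent real symmetric $N\times N$ matrices. The first is diagonal, with independent centred Gaussian entries $V_i$ of variance $W^2$. For $W>0$ we call their density $\rho$. The entries $H^{(2)}_{ij}$, $i\le j$, are independent with characteristic function $\exp(-N^{-\gamma}|k|^\mu)$, where $0<\mu<2$. Pure Lévy matrices correspond to $W=0$, $\gamma=1$. Put
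$$a=\mu/2,\qquad c=4^a\,\Gamma(a+\tfrac12)/\sqrt\pi .$$

The letter $Z$ denotes a positive stable variable with $\mathbb Ee^{-uZ}=e^{-u^a}$. We use the following standard facts [19]. For $p<a$, $\mathbb EZ^p=\Gamma(1-p/a)/\Gamma(1-p)$. The density $f$ is smooth on $\mathbb R$ and unimodal. As $\xi\downarrow0$,
$$\ln f(\xi)=-\mathcal I(\xi)+O(|\ln\xi|),\qquad \mathcal I(\xi)=\sup_{u>0}(u^a-u\xi)=(1-a)(a/\xi)^{a/(1-a)}.\tag{1}$$

A *filter* is a real compactly supported function $\chi$ with $|\chi^{(k)}|\le C^{k+1}(k!)^q$ for all $k$ and some $1<q<1/a$. Products of filters are filters, and there are partitions of unity made of filters. This regularity keeps the cutoff from creating a slower tail of its own.

For $\gamma\le1$ set $B_N=\omega_N=N^{(1-\gamma)/\mu}$. For $1<\gamma<\mu$ set $B_N=1$ and $\omega_N=N^{-(\gamma-1)/(\mu-1)}$. The mean survival probability is
$$R_N(t)=\mathbb E\,\big|\langle1|\chi(H/B_N)\,e^{-itH/\omega_N}|1\rangle\big|^2 .\tag{2}$$

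For $\gamma\le1$ the limit $N\to\infty$ is described by the Poisson weighted infinite tree. The squared weights $x_1>x_2>\dots$ of the edges from a vertex to its children form a Poisson process of intensity $\Lambda(dx)=ca\,x^{-1-a}dx/\Gamma(1-a)$. By [11, Theorems 2.2, 2.3 and Proposition A.2], the weighted adjacency operator is essentially self-adjoint on finitely supported vectors. Moreover, after a relabelling that sends site 1 to the root, $H^{(2)}/B_N$ converges to it in law, in the strong resolvent sense.

Both statements persist when the independent potential is added. Convergence on finitely supported vectors is immediate. The proof of self-adjointness uses only commutators with indicator functions of finite sets, and a potential does not change these. When $\gamma<1$ we have $W/B_N\to0$, so **for $\gamma<1$ we put $W=0$ on the tree**.

Let $m$ be the spectral measure at the root and $G(z)=\int(x-z)^{-1}m(dx)$. Then
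$$R_N(t)\to\mathbb E|A_\chi(t)|^2,\qquad A_\chi(t)=\int\chi(x)e^{-ixt}m(dx).\tag{3}$$
The Schur complement formula gives
$$G(z)=\frac1{V-z-\Sigma(z)},\qquad\Sigma(z)=\sum_jx_jG_j(z),\tag{4}$$
where the $G_j$ are independent copies of the function $G$. For i.i.d. marks $U_j$ with $\operatorname{Re}U\ge0$ and $\mathbb E|U|^a<\infty$,
$$\mathbb E\exp\Big(-\sum_jx_jU_j\Big)=\exp(-c\,\mathbb EU^a).\tag{5}$$
In particular, for $z\in\mathbb C_+$,
$$\operatorname{Im}\Sigma(z)=\sigma(z)Z,\qquad\sigma(z)^a=c\,\mathbb E(\operatorname{Im}G(z))^a .\tag{6}$$
Thus $2\sigma$ is the typical level width. The set of *extended energies* is
$$\mathcal E=\{E\in\mathbb R:\ \limsup_{\mathbb C_+\ni z\to E}\sigma(z)>0\}.$$
At all other energies $\operatorname{Im}G(z)\to0$ in probability.

We show below that $\mathcal E=\mathbb R$ for $\mu\ge1$. For $\mu<1$ and $W=0$ this set is studied in [13,15]. We also show that $\sigma$ extends continuously to a real neighbourhood of each $E\in\mathcal E$ with $(W,E)\ne(0,0)$.

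### 2.2 Relaxation across the phase diagram

The model is called ergodic for $\gamma<1$ and fractal for $1<\gamma<\mu$ [6]. In the fractal phase we define $\sigma$ by
$$\sigma(E)^{\mu-1}=c\,\beta_a\,\frac{\Gamma(2-1/a)}{\Gamma(a)}\,\rho(E),\qquad\beta_a=\int_{\mathbb R}\frac{dv}{(1+v^2)^a}.\tag{7}$$

**Theorem 1.** *Let $\chi\not\equiv0$ be a filter whose support is an interval $I$. Assume one of the following.*

| Regime | Parameters | Window | $\kappa$ |
|---|---|---|---|
| ergodic phase, or pure Lévy | $\gamma<1$, or $\gamma=1$ and $W=0$ | $I\subset\mathcal E\setminus\{0\}$ | $2^{1-\mu/2}$ |
| ergodic transition | $\gamma=1$, $W>0$ | $I\subset\mathcal E$ | $1$ |
| fractal phase | $1<\gamma<\mu$, $W>0$ | any $I$ | $1$ |

*Then $R(t)=\lim_{N\to\infty}R_N(t)$ exists for every $t\ge0$, and*
$$\lim_{t\to\infty}\frac{\ln R(t)}{t^{\mu/2}}=-\kappa\,\Big(2\min_{E\in I}\sigma(E)\Big)^{\mu/2}<0 .\tag{8}$$
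*In the first two regimes, $\mathcal E=\mathbb R$ whenever $1\le\mu<2$.*

For $\mu>1$ and $p>0$, let $u(p)$ be the positive solution of
$$u^a=\mathbb E(p+uZ)^{1-a}\big/\,\mathbb EZ^{1-a}.\tag{9}$$
It exists and is unique, since the right side divided by $u^a$ decreases strictly from $\infty$ to $0$.

**Theorem 2.** *Let $1<\gamma<\mu<2$ and $W>0$. For every filter $\chi$ and every $t\ge0$,*
$$\lim_{N\to\infty}R_N(t)=\int\chi(E)^2\rho(E)\,\Phi(2\sigma(E)t)\,dE ,\tag{10}$$
*where $\Phi$ is completely monotone, $\Phi(0)=1$, and*
$$\int_0^\infty e^{-pt}\Phi(t)\,dt=\mathbb E\,\frac1{p+u(p)Z}.\tag{11}$$
*As $t\to\infty$,*
$$\ln\Phi(t)=-t^{\mu/2}+\Big(\frac{1-\mu/2}{\Gamma(3-2/\mu)}+o(1)\Big)t^{\mu-1}.\tag{12}$$

Eqs. (7), (9) and (11) agree with the cavity formulas of [10]. Eq. (12) shows that $C(\mu)=1$, and that this value is approached slowly. For $\mu=1.4$ and $t=10$ its two terms give an apparent coefficient $0.83$. This is consistent with the fit $0.77^{0.7}\approx0.83$ in the preprint of [10].

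### 2.3 The order-parameter equation

Until Section 4 we work on the tree. Constants $C$ never depend on $t$ or $N$.

**Lemma 3.** *Let $\mathbb C_+\ni z_n\to E\in\mathbb R$. Along a subsequence, $G(z_n)$ converges in law, with $|G(z_n)|^a$ uniformly integrable, to a solution $G$ of the distributional equation (4) at $z=E$. Let $\sigma_*=\lim\sigma(z_n)$. If $\sigma_*>0$, then $\operatorname{Im}G>0$ almost surely. If $\mu\ge1$, then $\sigma_*>0$.*

*Proof.* By (4), $\operatorname{Im}G(z)\ge\sigma(z)Z|G(z)|^2$. Inserting this in (6) gives
$$\mathbb E\big[Z^a|G(z)|^{2a}\big]\le1/c .\tag{13}$$
All negative moments of $Z$ are finite, so Hölder's inequality bounds $\mathbb E|G(z)|^p$ uniformly in $z$ for each $p<2a$. This gives tightness and uniform integrability. By (5) we can pass to the limit in (4). The limiting denominator is non-zero by tightness, and its imaginary part is $-\sigma_*Z$.

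Suppose that $a\ge\frac12$ and $\sigma_*=0$. Then $G$ is real, and $\Sigma=c_+Z_+-c_-Z_-$ with independent copies $Z_\pm$ of $Z$ and $c_\pm^a=c\,\mathbb EG_\pm^a$. If $W=0$, both $c_\pm$ are positive. For example, $G>0$ almost surely would make $G=-1/(E+c_+Z_+)$ negative with positive probability.

Hence, for every $W$, the variable $V-E-\Sigma$ has a positive continuous density. So $\mathbb P(|G|>v)\ge C^{-1}/v$ for large $v$. The bound (13) passes to a joint limit $(Z,G)$. For small $\varepsilon$, Chernoff's bound gives $\mathbb P(Z<\varepsilon/\ln v)\le v^{-2}$. Therefore
$$\mathbb P\big(Z^{1/2}|G|>v\sqrt{\varepsilon/\ln v}\big)\ge(2Cv)^{-1}.$$
It follows that $\mathbb EZ^{1/2}|G|=\infty$, which contradicts (13). ∎

This proves the last assertion of Theorem 1. The next lemma plays the role of the Grassmann integration in [8].

**Lemma 4.** *There is a compact operator $T$ on $C[0,1]$ such that, whenever $\operatorname{Re}P,\operatorname{Re}Q>0$, it maps the function $(\theta P+(1-\theta)Q)^{-a}$ to the function $(\theta/P+(1-\theta)/Q)^a$.*

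*Proof.* Consider the symmetric function
$$\mathcal M(x,y)=\int_0^{2\pi}|\sqrt x+\sqrt y\,e^{i\varphi}|^{2a}\frac{d\varphi}{2\pi}.$$
For $y\le x$ it equals $\sum_{n\ge0}\binom an^2x^{a-n}y^n$. The derivative $\partial_x\mathcal M$ is continuous across the diagonal, because $\sum_n(a-2n)\binom an^2=0$. Indeed $a(a-2n)\binom an^2=d_{n+1}-d_n$ with $d_n=n^2\binom an^2\to0$.

Off the diagonal, the series shows that $k=-\partial_x\partial_y\mathcal M$ is continuous, non-negative and homogeneous of degree $a-2$. Thus
$$\mathcal M(x,y)=x^a+y^a-\int_0^x\!\!\int_0^yk .$$

Take $P,Q>0$ and independent exponential variables $r,r'$ with these rates. Adding two complex Gaussian variables shows that
$$\mathbb E\mathcal M(\theta r,(1-\theta)r')=\Gamma(1+a)\,(\theta/P+(1-\theta)/Q)^a .$$
Insert the representation of $\mathcal M$ and integrate over $r+r'$. This gives the required identity with
$$(Th)(\theta)=\theta^ah(1)+(1-\theta)^ah(0)-\int_0^1k_\theta(\theta')h(\theta')\,d\theta',$$
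$$k_\theta(\theta')=a^{-1}\theta(1-\theta)\,k\big(\theta\theta',(1-\theta)(1-\theta')\big),\qquad k_0=k_1=0 .$$
The identity extends analytically in $P$ and $Q$.

The case $P=Q=1$ gives $\int k_\theta=\theta^a+(1-\theta)^a-1$. By Scheffé's lemma, $\theta\mapsto k_\theta$ is continuous from $[0,1]$ to $L^1$. So $T$ is compact by the Arzelà–Ascoli theorem. ∎

For $z\in\mathbb C_+$ and $w\in\mathbb C_-$, the variables $X=-iG(z)$ and $Y=iG(w)$ have positive real parts. The order parameter is
$$g(\theta)=c\,\mathbb E(\theta X+(1-\theta)Y)^a,\qquad0\le\theta\le1 .$$
Put $P=1/X$ and $Q=1/Y$. By (4) and (5), $\mathbb Ee^{-r(\theta P+(1-\theta)Q)}$ equals
$$e_{z,w,g}(r,\theta)=\exp\Big(ir(\theta z-(1-\theta)w)-\tfrac12W^2r^2(2\theta-1)^2-r^ag(\theta)\Big).$$
Lemma 4 now gives the closed equation
$$g=TF_{z,w}(g),\qquad F_{z,w}(g)(\theta)=\frac c{\Gamma(a)}\int_0^\infty r^{a-1}e_{z,w,g}(r,\theta)\,dr.\tag{14}$$
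The two-point function is
$$K(z,w):=\mathbb E\,G(z)G(w)=\int_0^1\!\!\int_0^\infty r\,e_{z,w,g}(r,\theta)\,dr\,d\theta .\tag{15}$$
At $\theta=1$, Eq. (14) is the saddle-point equation of [8], with $g(1)=2^af_\mu$ in the notation of that paper.

### 2.4 Stability

Fix $E\in\mathcal E$ with $(W,E)\ne(0,0)$. Take a limit $G$ from Lemma 3 with $\sigma_*>0$. Let $g_*$ be its order parameter, formed with $X=-iG$ and $Y=\bar X$. It solves (14) at $z=w=E$. Since $\operatorname{Re}\zeta^a\ge(\operatorname{Re}\zeta)^a$ for $\operatorname{Re}\zeta\ge0$, we have $\operatorname{Re}g_*\ge\sigma_*^a$. Let $L=TF_{E,E}'(g_*)$, a compact operator.

**Lemma 5.** *The operators $1-L$ and $1+L$ are invertible.*

*Proof.* We first note that the support of $v=\operatorname{Re}G/\operatorname{Im}G=(V-E-\operatorname{Re}\Sigma)/\operatorname{Im}\Sigma$ contains an interval. This is clear for $W>0$. For $W=0$, the support of $\Sigma$ contains the ray through any point of $\mathbb C_+$ in the support of $G$. Along this ray $v$ varies, because $E\ne0$.

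*Step 1: the action of $L$.* Put $S=\operatorname{Im}\Sigma$ and $p_j=x_j\operatorname{Im}G_j/S$, so that $\sum_jp_j=1$. For a bounded function $\phi$ on $\mathbb C_+$ define
$$h_\phi(\theta)=ca\,\theta\,\mathbb E\big[(\theta X+(1-\theta)\bar X)^{a-1}\phi(G)\operatorname{Im}G\big],\qquad(\mathcal L\phi)(G)=\frac G{\bar G}\,\mathbb E\Big[\sum_jp_j\phi(G_j)\,\Big|\,G\Big].$$
Then $\|h_\phi\|_\infty\le c\,\mathbb E[|\phi(G)|(\operatorname{Im}G)^a]$.

Replace each $X_j$ by $X_j+\varepsilon\phi(G_j)\operatorname{Im}G_j$, leaving $Y_j$ unchanged. The resulting order parameter $g_\varepsilon$ has derivative $h_\phi$ at $\varepsilon=0$. The variable $P$ becomes $P_\varepsilon=P+\varepsilon S\sum_jp_j\phi(G_j)$. By Lemma 4,
$$TF_{E,E}(g_\varepsilon)(\theta)=c\,\mathbb E(\theta/P_\varepsilon+(1-\theta)/Q)^a .$$
Differentiate at $\varepsilon=0$. The derivatives are dominated by $C(\operatorname{Im}G)^a$, and $-X^2S=(G/\bar G)\operatorname{Im}G$. We obtain
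$$Lh_\phi=h_{\mathcal L\phi}.\tag{16}$$

*Step 2: an invariant measure.* Let $G'$ be an independent copy of $G$, and set
$$\tau(G)=\mathbb E_{G'}\int\frac{x\operatorname{Im}G\,\operatorname{Im}G'}{|1-xGG'|^2}\,\Lambda(dx)>0 .$$
For $\phi\ge0$ consider
$$\mathbb E\Big[|G|^2\sum_{i\ne j}x_i\operatorname{Im}G_i\;x_j\operatorname{Im}G_j\;\phi(G_j)\Big].$$
Adding a point $(x,G')$ to the Poisson process changes $G$ into $G/(1-xGG')$. Also $|G|^2S=\operatorname{Im}G$. Apply the Mecke formula [20] once to the index $i$ and once to the index $j$. The integrand defining $\tau$ is symmetric in $G$ and $G'$, so the two results give
$$\mathbb E\Big[\tau(G)\sum_jp_j\phi(G_j)\Big]=\mathbb E[\tau(G)\phi(G)].\tag{17}$$
For $\phi=1$ the double sum is at most $S^2$, and $|G|S\le1$. Hence $\nu(dG)=\tau(G)\,\mathbb P(dG)$ is a finite measure equivalent to the law of $G$.

By (17) and Jensen's inequality, $\mathcal L$ is a contraction on $L^2(\nu)$. If $\mathcal L\phi=\pm\phi$, equality in Jensen's inequality forces $\phi(G_1)=\phi(G_2)$ almost surely. Then $\phi$ is constant. It must vanish, since $G/\bar G$ is not constant.

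The mean ergodic theorem now shows that, for bounded $\phi$, the Cesàro means $\phi_n$ of $(\pm\mathcal L)^k\phi$ tend to zero in probability. They are uniformly bounded, so $\|h_{\phi_n}\|_\infty\to0$.

*Step 3: conclusion.* Suppose that $1\mp L$ is not invertible. By the Fredholm alternative, there is a non-zero complex measure $\mathfrak n$ on $[0,1]$ with $\mathfrak n\circ L=\pm\mathfrak n$. By (16), $\mathfrak n(h_\phi)=\mathfrak n(h_{\phi_n})\to0$ for every bounded $\phi$. Therefore
$$\int_0^1\big(1-iv(2\theta-1)\big)^{a-1}\,\theta\,\mathfrak n(d\theta)=0$$
on the support of $v$, and hence for all real $v$ by analyticity. The Taylor coefficients at $v=0$ give $\theta\,\mathfrak n=0$. Perturbing $Y$ instead of $X$ gives $(1-\theta)\,\mathfrak n=0$. So $\mathfrak n=0$, a contradiction. ∎

### 2.5 Continuation to complex energies

Fix $0<b<\sigma_*^a$ and a large time $t$. Consider parameters $p=(z,w,\lambda)$, with $|z-E|,|w-E|<\delta$, of three types:

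- (a) $\operatorname{Im}z\ge0\ge\operatorname{Im}w$ and $\lambda=1$;
- (b) $|\operatorname{Im}z|,|\operatorname{Im}w|\le b(2t)^{a-1}$ and $\lambda=0$;
- (c) $z,w$ real and $\lambda$ complex, with $|\lambda|\le e^{b(2t)^a}$.

Define $F_p$ by replacing $\int_0^\infty dr$ in (14) with $\int_0^{2t}dr+\lambda\int_{2t}^\infty dr$, and make the same replacement in (15). Call a continuous function of $p$ *regular* if it is holomorphic in $(z,w)$ inside (b) and in $\lambda$ inside (c).

**Proposition 6.** *For small $\delta$ and large $t$ the following hold.*

*(i) There is a regular function, bounded uniformly in $t$, which equals $K(z,w)$ on the open part of (a). The function $\sigma(z)$, and $G(z)$ as an element of $L^2(\mathbb P)$, extend continuously to the real points near $E$.*

*(ii) Let $W=0$ and $E>0$. There is a function $\mathcal K(p_1,p_2)$, regular in each argument and bounded uniformly in $t$, which on (a)$\times$(a) equals $K(\sqrt{z_1z_2},\sqrt{w_1w_2})$.*

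*Proof.* (i) Let $\|g-g_*\|_\infty\le\varepsilon\le(\sigma_*^a-b)/2$. In case (b), the factor containing $z$ and $w$ is at most $e^{br^a}$ for $r\le2t$. In case (c), $|\lambda|\le e^{br^a}$ for $r\ge2t$. So in all three cases the weighted exponential is at most $e^{-(\sigma_*^a-b)r^a/2}$.

Consequently $F_p''$ is uniformly bounded on this ball. Also $F_p(g_*)\to F_{E,E}(g_*)$ and $F_p'(g_*)\to F'_{E,E}(g_*)$, uniformly in $p$, as $\delta\to0$ and $t\to\infty$. Choose first $\varepsilon$, and then $\delta$ and $1/t$, small. The map
$$g\mapsto g-(1-L)^{-1}(g-TF_p(g))$$
is then a uniform contraction of the ball, with fixed point $g_p$ within $\varepsilon/2$ of $g_*$. As a uniform limit of iterates, $g_p$ is regular. Inserting it into the modified (15) gives a bounded regular function.

The true order parameter is continuous on the connected open part of (a). Wherever it lies in the closed ball it equals $g_p$, and then it lies within $\varepsilon/2$ of $g_*$. So the set where this happens is open and closed. By Lemma 3 it contains $(z_n,\bar z_n)$ for large $n$. Hence the two functions agree everywhere.

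The continuity statements follow from $\sigma(z)^a=g_{(z,\bar z,1)}(\frac12)$ and
$$\mathbb E|G(z)-G(z')|^2=K(z,\bar z)+K(z',\bar z')-2\operatorname{Re}K(z,\bar z').$$

(ii) For $z_1,z_2\in\mathbb C_+$ near $E$ put
$$G^{[1]}=\sqrt{z_2/z_1}\;G(\sqrt{z_1z_2}),\qquad G^{[2]}=\sqrt{z_1/z_2}\;G(\sqrt{z_1z_2}).$$
The tree is bipartite and $W=0$, so $m$ is symmetric. Therefore $G^{[1]}=\int(x^2/z_2-z_1)^{-1}m(dx)$ lies in $\mathbb C_+$. Eq. (4) gives $G^{[1]}=1/(-z_1-\sum_jx_jG_j^{[2]})$. Both statements also hold with the indices exchanged.

The two order parameters thus satisfy $g_1=TF_{z_1,w_1}(g_2)$ and $g_2=TF_{z_2,w_2}(g_1)$. The linearization of this system at $(g_*,g_*)$ is invertible, because $1\pm L$ are. Repeat the proof of (i) with $F_{p_1}$ and $F_{p_2}$. Multiplying the resulting two-point function of $G^{[1]}$ by $\sqrt{z_1w_1/(z_2w_2)}$ gives $\mathcal K$. ∎

## 3 Long-time decay for $\gamma\le1$

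### 3.1 Shifting the contour

**Lemma 7.** *Let $\chi$ be a filter supported in a compact interval $J$, and let $0<y\le C_0t^{a-1}$. Let $U$ be holomorphic inside, and continuous on, the rectangle $\{\operatorname{Re}z\in J,\ -y\le\operatorname{Im}z\le0\}$, with values in a Hilbert space. Then, for large $t$,*
$$\Big\|\int\chi(x)U(x)e^{-ixt}dx\Big\|\le Ce^{-ty}\sup\|U\| .$$
*Suppose instead that $U$ is scalar with one simple pole $z_*$ inside, at distance $d<1$ from the lower side, and that $|U|\le C/|z-z_*|$. Then the integral equals*
$$-2\pi i\,\big(\chi(\operatorname{Re}z_*)+o(1)\big)\,e^{-iz_*t}\operatorname{Res}_{z_*}U+O(e^{-ty}/d).$$

*Proof.* We use an almost analytic extension (cf. [18]). Since $aq<1$, we can choose $\beta$ with $a<\beta<(1-a)/(q-1)$. Let $n=\lceil t^\beta\rceil$ and
$$\tilde\chi(x+iv)=\sum_{k\le n}\chi^{(k)}(x)\frac{(iv)^k}{k!}.$$
For $|v|\le y$ the $k$-th term is at most $C(Cn^{q-1}y)^k$, and $n^{q-1}y\to0$. Hence $\tilde\chi(x+iv)=\chi(x)+o(1)$, and
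$$|\bar\partial\tilde\chi|=|\chi^{(n+1)}(x)|\,|v|^n/(2\,n!)\le e^{-t^\beta}.$$
Apply Stokes' formula to $\tilde\chi Ue^{-izt}$. The area term is $O(e^{-t^\beta})$, the vertical sides contribute nothing, and the lower side carries the factor $e^{-ty}$. ∎

Taking $U=1$ shows that $\hat\chi(t)=\int\chi e^{-ixt}dx$ is $O(e^{-C_0t^a})$ for every $C_0$. Now use Stieltjes inversion together with
$$G(z)=i\int_0^\infty e^{isz}\Big(\int e^{-ixs}m(dx)\Big)ds .$$
The term containing $\bar G$ contributes at most $\int_t^\infty|\hat\chi|$. Thus, with a deterministic error bound,
$$A_\chi(t)=\lim_{\eta\downarrow0}\frac1{2\pi i}\int\chi(x)e^{-ixt}G(x+i\eta)\,dx+O(e^{-C_0t^a}).\tag{18}$$

In the rest of this section $\kappa=1$ if $W>0$, and $\kappa=2^{1-a}$ if $W=0$. In the second case we use the symmetry of $m$ and consider only positive energies.

**Proposition 8.** *Let $\chi$ be a filter supported in $\mathcal E$, and in $(0,\infty)$ if $W=0$. For every $b<\kappa\min_{\operatorname{supp}\chi}\sigma^a$,*
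$$\mathbb E|A_\chi(t)|^2\le Ce^{-b(2t)^a},\qquad t\ge0 .$$

By a partition of unity, it is enough to treat filters supported in an arbitrarily small neighbourhood of one energy $E$. We do this in the next two subsections, where $b<\sigma(E)^a$ is as in Section 2.5.

### 3.2 Upper bound: Lévy-RP ensemble

Let $U$ be regular. The Schwarz lemma in $\lambda$ gives
$$|U(x,x',1)-U(x,x',0)|\le2e^{-b(2t)^a}\sup|U|.$$
Apply Lemma 7 twice to $U(\cdot,\cdot,0)$, moving $x$ down and $x'$ up by $y=b(2t)^{a-1}$. Since $2ty=b(2t)^a$, we get
$$\Big|\iint\chi(x)\chi(x')e^{-it(x-x')}U(x,x',1)\,dx\,dx'\Big|\le Ce^{-b(2t)^a}\sup|U| .\tag{19}$$
Together with (18) and Proposition 6(i), this proves Proposition 8 for $W>0$.

### 3.3 Upper bound: pure Lévy ensemble

Here we apply (19) once for each sublattice. We allow $b$ to decrease by arbitrarily small amounts from line to line.

Write $x(\xi)=Ee^{\xi/E}$. Choose filters $\varphi_1,\varphi_2$ supported close to $0$, such that $\psi(\xi)=2(\varphi_1*\varphi_2)(2\xi)$ equals $1$ near $0$. Define
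$$\mathcal J(k)=\int\psi(\xi)e^{-ik\xi}G(x(\xi))\,d\xi=\iint\varphi_1(\xi_1)\varphi_2(\xi_2)e^{-ik(\xi_1+\xi_2)/2}\,G\Big(\sqrt{x(\xi_1)x(\xi_2)}\Big)d\xi_1d\xi_2 .$$
Then $\mathbb E|\mathcal J(2t)|^2$ is the result of applying two integrals of the form (19) to $\mathcal K(p_1,p_2)$, one in each argument. Estimate (19) also holds in the coordinate $\xi$, because $x'(0)=1$.

The first integral produces a regular function of $p_2$ that is bounded by $Ce^{-b(2t)^a}$. The second then gives $\mathbb E|\mathcal J(2t)|^2\le Ce^{-2b(2t)^a}$. In other words,
$$\|\mathcal J(k)\|_{L^2(\mathbb P)}\le Ce^{-b|k|^a}\tag{20}$$
for $k>0$. For $k<0$, (20) follows from Lemma 7 applied in the upper half-plane, where $G$ is holomorphic and bounded in $L^2(\mathbb P)$ near $E$.

By (20), the entire function $(2\pi)^{-1}\int_{-t}^t\mathcal J(k)e^{ik\xi}dk$ is bounded in $L^2(\mathbb P)$ for $|\operatorname{Im}\xi|\le bt^{a-1}$. For real $\xi$ near $0$ it differs from $G(x(\xi))$ by $O(e^{-bt^a})$. Return to the variable $x$, and apply Lemma 7 and (18). For $\chi$ supported near $E$ we get
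$$\mathbb E|A_\chi(t)|^2\le Ce^{-2bt^a}=Ce^{-2^{1-a}b(2t)^a}.$$
This completes the proof of Proposition 8. ∎

### 3.4 Lower bound: the optimal traps

Put $\ell=1$ if $W>0$ and $\ell=2$ if $W=0$, so that $\kappa=\ell^{1-a}$. Choose $E$ with $\chi(E)\ne0$ and with $\sigma=\sigma(E)$ arbitrarily close to $\min_I\sigma$. Since $a<1$, we can choose $b$ with
$$a\kappa\sigma^a<b<\kappa\min_I\sigma^a .$$
Set
$$s=a\kappa\sigma^a(2t)^{a-1},\qquad y=b(2t)^{a-1}.$$
The ratio $y/s>1$ is constant. We construct a resonance at depth $s$ and move the contour to depth $y$.

*Analytic approximation.* Take a slightly larger interval $J\supset I$, and a filter $\chi_1$ equal to $1$ near $J$. We choose them so that Proposition 8 applies to $\chi_1$ with a constant larger than $b$. Then
$$M=1+\int_0^\infty(1+r)\,|A_{\chi_1}(r)|\,e^{b(2r)^a/2}dr$$
has finite mean. The function
$$G^t(z)=i\int_0^tA_{\chi_1}(r)e^{irz}dr+\int\frac{1-\chi_1(x)}{x-z}\,m(dx)$$
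is holomorphic on $\mathcal S=\{\operatorname{Re}z\in J,\ |\operatorname{Im}z|\le y\}$. It satisfies
$$|G^t|+|\partial_zG^t|\le CM\ \text{ on }\mathcal S,\qquad|G-G^t|\le Me^{-ty}\ \text{ on }J.\tag{21}$$
The same formula with $t=\infty$ shows that $G$ is continuous, and bounded by $CM$, up to $J$. We apply this to the subtrees, and write $M_j$ and $\Sigma^t=\sum_jx_jG^t_j$.

*Tilting.* Let $S=\operatorname{Im}\Sigma(E)$ and $u=2t/\ell$. Reweight the Poisson process of edges and subtrees by the density $e^{(\sigma u)^a-uS}$. Under the new law $S$ has mean $a\sigma^au^{a-1}=s$ and variance $O(t^{a-2})=o(s^2)$.

The process remains Poisson, with its intensity multiplied by $e^{-ux\operatorname{Im}G(E)}$. Hence the new expectation of $\exp(-\sum_jx_jM_j)$ is
$$\exp\Big(-\mathbb E\int(1-e^{-xM})e^{-ux\operatorname{Im}G(E)}\Lambda(dx)\Big).$$
This tends to $1$ by dominated convergence. So, with tilted probability tending to one,
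$$S=s(1+o(1)),\qquad\sum_jx_jM_j=o(1).\tag{22}$$

*The trap.* If $W>0$, impose (22) at the root. Then
$$G(z)=\frac{n(z)}{v-z-\hat\Sigma(z)}\tag{23}$$
with $n=1$, $v=V$ and $\hat\Sigma=\Sigma$.

If $W=0$, restrict to the event that the root has exactly one edge with weight $v\in[E/2,2E]$. By the Mecke formula, we may integrate over $v^2$ with respect to $\Lambda$. The other edges at the two endpoints are then independent Poisson processes, with self-energies $\Sigma_1$ and $\Sigma_2$. We tilt both and impose (22) on both, which also excludes a second such edge. By (4),
$$G=\frac{z+\Sigma_2}{v^2-(z+\Sigma_1)(z+\Sigma_2)} .$$
This has the form (23), with $z+\hat\Sigma=\sqrt{(z+\Sigma_1)(z+\Sigma_2)}$ and $n=(z+\Sigma_2)/(v+z+\hat\Sigma)$.

In both cases $\operatorname{Im}\hat\Sigma(E)=s(1+o(1))$. Restrict $v$ to $|v-E-\operatorname{Re}\hat\Sigma(E)|\le s$, which costs a factor at least $s/C$.

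Define $\hat\Sigma^t$ and $n^t$ from the truncated self-energies. By (21) and (22), $\hat\Sigma^t$ and its derivative are $o(1)$ on $\mathcal S$, and $|n^t|$ is bounded above and below. The contraction principle gives a zero $z_*$ of $v-z-\hat\Sigma^t(z)$ with
$$z_*=v-\hat\Sigma(E)+o(s),\qquad|v-z-\hat\Sigma^t(z)|\ge\tfrac12|z-z_*|\ \text{ on }\mathcal S .$$
In particular $\operatorname{Re}z_*\to E$ and $\operatorname{Im}z_*=-s(1+o(1))$. On $J$, truncation changes (23) by $O(s^{-2}e^{-ty})$. Lemma 7 and (18) now give
$$|A_\chi(t)|\ge C^{-1}e^{-ts(1+o(1))}-Cs^{-2}e^{-ty}\ge e^{-ts(1+o(1))}.$$

Finally, undo the $\ell$ tilts. Since $\ell u=2t$ and $ts=O(t^a)$,
$$R(t)\ge C^{-1}s\;e^{-\ell(\sigma u)^a}\,e^{2ts(1-o(1))}\,e^{-2ts(1+o(1))}=\exp\big(-\kappa(2\sigma t)^a-o(t^a)\big).$$
Together with (3) and Proposition 8, this proves Theorem 1 for $\gamma\le1$. ∎

## 4 Scaling in the fractal phase

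In this section $1<\gamma<\mu$, so $a>\frac12$. We prove Theorem 2. The remaining case of Theorem 1 follows from (10) and (12), because $\sigma$ is continuous and positive.

### 4.1 The scaling function

Starting from $u_0=1$, define
$$u_{n+1}(p)=\big(\mathbb E(p+u_n(p)Z)^{1-a}/\mathbb EZ^{1-a}\big)^{1/a}.$$
For $p>0$ this sequence increases to $u(p)$. By induction, $u_n$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, and $0\le\arg u_n\le\frac{1-a}a\arg p$ on $\mathbb C_+$. By Vitali's theorem the same holds for $u$.

The right side $\hat\Phi(p)$ of (11) is therefore holomorphic on the cut plane and positive on $(0,\infty)$, with $\operatorname{Im}\hat\Phi\le0$ on $\mathbb C_+$. Such a function is a Stieltjes function [21, Chapter 7]. As $p\to\infty$ we have $u(p)/p\to0$, so $p\hat\Phi(p)\to1$. Hence
$$\hat\Phi(p)=\int\frac{\Pi(dx)}{p+x},\qquad\Phi(t)=\int e^{-xt}\,\Pi(dx)$$
for a probability measure $\Pi$ on $[0,\infty)$.

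To find $\Pi$ near zero, put $\zeta=p/u(p)$ and $h(\zeta)=\mathbb E(\zeta+Z)^{1-a}/\mathbb EZ^{1-a}$. Eqs. (9) and (11) become
$$p=\zeta\,h(\zeta)^{1/(2a-1)},\qquad\hat\Phi=h(\zeta)^{-1/(2a-1)}\,\mathbb E\frac1{\zeta+Z}.\tag{24}$$
Since $f$ is smooth, both right sides are smooth on a small closed upper half-disc. The first is bi-Lipschitz there. It equals $\zeta+b_1\zeta^2+O(|\zeta|^3)$, where
$$b_1=\frac{h'(0)}{2a-1}=\frac{1-a}{a^2\,\Gamma(3-1/a)} .$$
For $p\in\mathbb C_+$ we have $\zeta\in\mathbb C_+$. So (24) continues analytically from small $p>0$ to a small upper half-disc, and extends continuously to its real boundary.

At $p=-x+i0$ write $\zeta=-\xi+i\eta$. Unimodality gives $\operatorname{Im}h(-\xi)=O(\mathbb P(Z<\xi))=O(\xi f(\xi))$. The imaginary part of the first equation in (24) then gives $\eta=O(\xi f(\xi))$. Since $\operatorname{Im}\mathbb E(Z-\xi+i0)^{-1}=-\pi f(\xi)$, Stieltjes inversion yields
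$$\frac{d\Pi}{dx}=f(\xi)\,(1+O(\xi)),\qquad x=\xi-b_1\xi^2+O(\xi^3).\tag{25}$$
There is no singular part near $0$, because $\hat\Phi$ is bounded there.

The function $t\xi+\mathcal I(\xi)$ has minimum $t^a$, attained at $\xi=at^{a-1}$. By (1), (25) and Laplace's method,
$$\ln\Phi(t)=-t^a+(b_1a^2+o(1))\,t^{2a-1}.$$
This is (12).

### 4.2 The level width at finite $N$

Write $\omega=\omega_N$ and $n=N\omega\to\infty$. Fix $y>0$ and let $z=x+iy\omega$. Now $G=(H-z)^{-1}$. A prime denotes the removal of site 1, and $\mathbf h=(H_{1j})_{j>1}$. Put $D=\omega\operatorname{Im}G$, so that $0\le D\le1/y$. The Schur formula reads
$$G_{11}=\frac1{V_1+d-x-i\omega(y+S)},\qquad S=\frac{\langle\mathbf h,D'\mathbf h\rangle}{\omega^2},\qquad d=H^{(2)}_{11}-\operatorname{Re}\langle\mathbf h,G'\mathbf h\rangle .\tag{26}$$

Since $\gamma>1$, both $\|\mathbf h\|$ and $H_{11}^{(2)}$ tend to zero in probability. By the weak $L^1$ bound for Cauchy transforms, the set of $x$ with $|\langle\mathbf h,G'\mathbf h\rangle|>\varepsilon$ has measure at most $C\|\mathbf h\|^2/\varepsilon$. So every subsequence has a further subsequence along which $d\to0$ in probability for almost every $x$. Fix such a subsequence and such an $x$.

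**Lemma 9.** *$S$ converges in law to $\sigma(x)\,u(y/\sigma(x))\,Z$.*

*Proof.* We linearize the quadratic form with a Gaussian vector, as in [12]. Given $D'$, let $\zeta$ be centred Gaussian with covariance $D'$. Since $N^{-\gamma}\omega^{-\mu}=1/n$,
$$\mathbb E[e^{-rS}\mid D']=\mathbb E_\zeta\,e^{-r^a\mathcal Y},\qquad\mathcal Y=\frac{2^a}n\sum_j|\zeta_j|^{2a}.$$
Thus $(D',S)$ has the law of $(D',\mathcal Y^{1/a}Z)$, with $Z$ independent of the rest. Put $Y=\frac cn\sum_jD_{jj}^a$. Then $\mathbb E[\mathcal Y\mid D']=Y'$.

*Step 1: moments.* For $\frac12<p\le1$, integration over $V_1$ gives
$$\omega^{-1}\mathbb E_{V_1}D_{11}^p=(y+S)^{1-p}\int\frac{\rho(x-d+\omega(y+S)v)}{(1+v^2)^p}\,dv\le C(y+S)^{1-p}.\tag{27}$$
These formulas also hold for the principal $k\times k$ submatrices of $H$. Let $m_p(k)$ be the value of $n^{-1}\mathbb E\sum_jD_{jj}^p$ for such a submatrix. Because $1-p<a$, Jensen's inequality gives
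$$m_p(k)\le C\big(1+m_a(k-1)^{(1-p)/a}\big).$$
For $p=a$ the exponent is less than one. Induction on $k$ bounds $m_a(k)$ uniformly in $k\le N$, and then each $m_p(k)$ is bounded too.

Fix $p\in(\frac12,a)$. It follows that the indices with diagonal entry at most $\delta$ contribute at most $C\delta^{a-p}$ to the means of $Y$, $Y'$ and $\mathcal Y$.

*Step 2: $\mathcal Y-Y'\to0$ in $L^1$.* The Hermite expansion of an even function gives
$$\big|\operatorname{Cov}_\zeta(|\zeta_j|^{2a},|\zeta_k|^{2a})\big|\le C(D'_{jj}D'_{kk})^{a-1}(D'_{jk})^2 .$$
The indices with $D'_{jj}>\delta$ thus contribute a conditional variance at most $C_\delta n^{-2}\operatorname{Tr}D'^2$. Its mean is $O_\delta(1/n)$, since $D'\le1/y$ and $m_1$ is bounded. Step 1 handles the other indices.

*Step 3: self-consistency.* Put $Y_\delta=\frac cn\sum_j(D_{jj}^a-\delta^a)_+$, so that $\mathbb E|Y-Y_\delta|\le C\delta^{a-p}$. The matrix $G-0\oplus G'$ has rank one and norm at most $2/(y\omega)$. Hence $D-0\oplus D'$ has trace norm at most $2/y$, and $|Y_\delta-Y_\delta'|\le C_\delta/n$.

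Let $\psi$ be Lipschitz with compact support. By exchangeability and (27),
$$\mathbb E[Y\psi(Y_\delta)]=\frac c\omega\,\mathbb E[D_{11}^a\psi(Y_\delta')]+o(1)=c\beta_a\rho(x)\,\mathbb E[(y+S)^{1-a}\psi(Y'_\delta)]+o(1).$$
The second equality uses $d\to0$ and the boundedness of $\mathbb ES^r$ for $r<a$.

Let $\Theta(Y)=c\beta_a\rho(x)\,\mathbb E_Z(y+Y^{1/a}Z)^{1-a}$, which is Hölder continuous in $Y$. Use Step 2, and then let $\delta\to0$. We get
$$\mathbb E[(Y-\Theta(Y))\psi(Y)]\to0 .$$
So every limit law of $Y$ is supported on the fixed points of $\Theta$. By (7) and (9), the only fixed point is $(\sigma u(y/\sigma))^a$, with $\sigma=\sigma(x)$. Hence $Y$, $Y'$ and $\mathcal Y$ converge to it in probability. ∎

### 4.3 From level widths to dynamics

Let $A(t)=\langle1|e^{-itH/\omega}|1\rangle$ and $r_N(t)=\mathbb E[\chi(V_1)^2|A(t)|^2]$. We have $\|(H-V_1)|1\rangle\|\to0$ in probability, so $R_N-r_N\to0$ uniformly in $t$. By Plancherel's identity,
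$$\int_0^\infty e^{-2yt}r_N(t)\,dt=\frac\omega{2\pi}\int\mathbb E\big[\chi(V_1)^2|G_{11}(x+iy\omega)|^2\big]dx .$$

Integrate over $V_1$ using (26). The integrand in $x$, including the prefactor, is at most $C/y$. By Lemma 9 it converges almost everywhere to
$$\tfrac12\chi(x)^2\rho(x)\,\mathbb E\,\frac1{y+\sigma(x)u(y/\sigma(x))Z}.$$
Large $|x|$ contribute $o(1)$. Indeed $\omega|G_{11}|^2\le\operatorname{Im}G_{11}/y$, and the spectral measure of $|1\rangle$ concentrates at $V_1$.

The limit does not depend on the subsequence. So the Laplace transforms of the bounded functions $r_N$ converge to that of the right side $r(t)$ of (10). Hence the integrals of $r_N$ over bounded intervals converge as well.

It remains to obtain pointwise convergence. Unitarity gives $\big||A(t+s)|-|A(t)|\big|\le\sqrt{2(1-|A(s)|)}$. Therefore
$$|r_N(t+s)-r_N(t)|\le C\sqrt{r_N(0)-r_N(s)} .$$
Average over $s\in[0,\delta]$, let $N\to\infty$, and then let $\delta\to0$. Since $r$ is continuous and $r(0)=r_N(0)$, we get $r_N(t)\to r(t)$. This completes the proofs of Theorems 1 and 2. ∎

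## 5 Conclusion

For the windows of extended states in Theorem 1, the infinite-size survival probability decays as a stretched exponential with exponent $\mu/2$. Its rate is fixed by one static quantity, the typical level width, and by the number of sites in the optimal trap. The density of states detects the ergodic transition [8], and so does the dynamics: the coefficient $\kappa$ changes from $2^{1-\mu/2}$ for $\gamma<1$ to $1$ at $\gamma=1$, and stays there throughout the fractal phase.

We have not treated rescaled times that grow with $N$, windows that touch a mobility edge, or windows containing zero energy in the ergodic and pure Lévy cases.
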